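\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\begin{document}

\title[Step-size switching in Tseng's method]{How Much Step-Size Switching Can Accelerate Tseng's Method on Bilinear Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Peng, Luo and Adamu run a two-step inertial Tseng method with the smaller of a self-adaptive step and an Armijo step. We ask how much a better choice could gain on unconstrained bilinear problems. To reach relative residual $1/K$, their method can need order $K^2$ iterations, and on certain resonant problems so does every choice between the two steps. We then consider the method without inertia and let it switch between their step and the Armijo step. If the Armijo search starts at $K/L$ or above, where $L$ is the Lipschitz constant, one example forces order $K^{p(l)}$ iterations on all switching rules. The exponent $p(l)\in(3/2,2)$ depends only on the backtracking factor $l$. For $l\le\sqrt3/2$, an explicit rule that does not know $L$ attains this bound up to a logarithmic factor. It requires that $1/L$ be separated from the trial steps and that the initial residual have a non-negligible component near the top of the spectrum.
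\end{abstract}

\maketitle

\section{Introduction}

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $A:H\to H$ be $L$-Lipschitz. The variational inequality problem is to
\begin{equation}\label{vi}
\text{find } x^*\in C \text{ with } \langle Ax^*,x-x^*\rangle\ge0\quad\text{for all }x\in C.
\end{equation}
The extragradient method of Korpelevich \cite{Kor} and its variant by Tseng \cite{Tseng} solve monotone problems with any constant step below $1/L$. When $L$ is unknown, one can use an Armijo-like search \cite{Kho,Tseng} or a self-adaptive step built from observed difference quotients \cite{LY}.

Peng, Luo and Adamu \cite{PLA} combine the two. Given $\gamma>0$ and $l,\mu\in(0,1)$, their iteration is
\begin{equation}\label{it}
\begin{cases}
w_k=x_k+\alpha(x_k-x_{k-1})+\beta(x_{k-1}-x_{k-2}),\\
y_k=P_C(w_k-\lambda_kAw_k),\\
x_{k+1}=y_k-\lambda_k(Ay_k-Aw_k).
\end{cases}
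\end{equation}
With $r_k=\mu\|w_k-y_k\|/\|Aw_k-Ay_k\|$, the self-adaptive and Armijo steps are
\begin{equation}\label{two}
\lambda_k^{(1)}=\min\{r_k,\lambda_{k-1}\},\qquad
\lambda_k^{(2)}=\max\{\gamma l^m:\ m=0,1,\dots,\ \gamma l^m\le r_k\},
\end{equation}
and the step they take is
\[
\lambda_k^{\min}=\min\{\lambda_k^{(1)},\lambda_k^{(2)}\}=\min\{\lambda_{k-1},\lambda_k^{(2)}\}.
\]
They prove weak convergence for a class of Lipschitz quasimonotone operators, under parameter conditions that imply $|\alpha|+|\beta|<1$. They give no rate.

\begin{remark}\label{question}
The rule in \cite{PLA} is presented as picking the better of the two steps. This raises two questions. Is the smaller step the better one? If not, how much can be gained by sometimes overruling it in favour of the Armijo step?
\end{remark}

We answer these questions on bilinear problems, counting the iterations needed for relative residual $1/K$. On this class, constant steps without inertia need order $K^2$ iterations \cite{Gol}, and anchoring gives the optimal order $K$ \cite{YR}. For general monotone problems, Shen and K{\i}l{\i}n\c{c}-Karzan \cite{SK} obtain residual $o(k^{-1/2})$ with parameter-free extragradient steps.

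The closest work is that of Wu, Zheng, Cai and Luo \cite{Wu}. They show that the optimal exponent of $K$ for prescribed schedules, with one step size per iteration, is $3/2$ on bilinear problems. Their schedules are computed from $L$, use arbitrary real steps, and are not subject to a line-search test. We borrow three ideas from them: power-law frequencies for long steps, the Mellin integral that produces $3/2$, and a dual power-law measure for the lower bound. The use of short steps to make a line search return long ones comes from work on steepest descent \cite{DA,GS}.

The new difficulty is that a rule cannot ask for a step. It can only accept or decline what the Armijo search offers. Our contributions are as follows.
\begin{itemize}
\item Without inertia, and for $\gamma L\ge1$, one bilinear problem forces order $K^2\min\{\gamma L,K\}^{p(l)-2}$ iterations on every way of switching between $\lambda_k^{\min}$ and $\lambda_k^{(2)}$ (Theorem \ref{lower}). Here $3/2<p(l)<2$, so the exponent of \cite{Wu} is out of reach for every backtracking factor.
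\item For $l\le\sqrt3/2$ and under a nonresonance assumption, an explicit switching rule matches this bound up to the factor $(\log K)^{2-p(l)}$ (Theorem \ref{upper} and Corollary \ref{sharp}). It uses no estimate of $L$, and each of its steps decreases the distance to the solution.
\item Under the same assumption, the method of \cite{PLA} can need order $K^2$ iterations, whatever $\gamma$ and the admissible inertia are. Without inertia, so can each of the two steps used alone (Theorem \ref{pure}).
\item Nonresonance cannot be dropped. For all admissible inertia there are problems on which the two steps always coincide and order $K^2$ iterations are needed (Theorem \ref{trap}).
\end{itemize}

\section{Preliminaries}

We write $X\lesssim Y$ if $X\le cY$ with $c$ depending only on $l,\mu,\alpha,\beta$ and, in upper bounds, on the margin $\omega$ of Assumption \ref{A2}. We write $X\asymp Y$ if $X\lesssim Y\lesssim X$. The \emph{grid} is the set $\{\gamma l^m:m\in\mathbb Z\}$, and $Q=l^{-2}$. The value $\lambda_0$ is not specified in \cite{PLA}; we take $\lambda_0=\gamma$.

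\begin{definition}
A \emph{bilinear problem} is \eqref{vi} with $C=H$ and a bounded linear operator $A=-A^*\neq0$, together with initial points. We put
\begin{gather*}
L=\|A\|,\qquad D=\max\{\|x_{-1}\|,\|x_0\|,\|x_1\|\},\\
N(K)=\inf\{k\ge1:\|Aw_k\|\le LD/K\}.
\end{gather*}
A \emph{switching rule} is any way of choosing $\lambda_k\in\{\lambda_k^{\min},\lambda_k^{(2)}\}$ for each $k$.
\end{definition}

On a bilinear problem, $\|Aw_k\|=\|w_k-y_k\|/\lambda_k$ and
\[
x_{k+1}=q(\lambda_kA)w_k,\qquad q(z)=1-z+z^2,\qquad r_k=\frac{\mu\|Aw_k\|}{\|A^2w_k\|}.
\]
In particular $r_k$ does not depend on the trial step, so \eqref{two} is explicit. All steps of a switching rule are grid points not exceeding $\min\{\gamma,r_k\}$. In examples we regard $\mathbb C^n$ as a real Hilbert space.

\begin{remark}
The theorem in \cite{PLA} assumes that the operator has no zero on $C$. To meet this condition, use the operator $(x,s)\mapsto(Ax,1)$ and the set $H\times[0,\infty)$, and start with $s=0$. All hypotheses of \cite{PLA} on the problem then hold, and the steps and the iterates in $H$ are unchanged. So our lower bounds apply in their setting.
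\end{remark}

Put $f(u)=1-u+u^2$ and $\varphi=\log f$. For $u\ge0$,
\begin{equation}\label{f}
\tfrac34\max\{1,u^2\}\le f(u)\le\max\{1,u^2\},\qquad -2u\le\varphi(u)\le-u(1-u).
\end{equation}
Let $\nu_k$ be the spectral measure of $A^*A$ at the vector $Aw_k$. It lives on $[0,L^2]$. Its mass and mean are
\[
e_k=\|Aw_k\|^2,\qquad \tau_k=\frac1{e_k}\int t\,d\nu_k=\frac{\mu^2}{r_k^2}.
\]

\begin{lemma}\label{basic}
Consider a bilinear problem with $\alpha=\beta=0$ and $Ax_1\ne0$.
\begin{enumerate}
\item[(i)] $d\nu_{k+1}(t)=f(\lambda_k^2t)\,d\nu_k(t)$.
\item[(ii)] If $l\le\sqrt3/2$, then $\lambda^{(2)}_{k+1}\le\lambda_k^{(2)}/l$.
\item[(iii)] Under a switching rule, $\|x_k\|$ decreases and
\[
\sum_{k<N(K)}(\lambda_kL)^2\le\frac{K^2}{1-\mu^2}.
\]
If also $\gamma L\ge1$, then $\lambda_kL>l\mu$ for all $k$, and so $N(K)\lesssim K^2$ for $K\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $A^*=-A$, we have $q(\lambda A)^*q(\lambda A)=f(\lambda^2A^*A)$. This gives (i).

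The function $\psi(t)=\max\{1,\lambda_k^4t^2\}$ is nondecreasing. By \eqref{f} and Chebyshev's integral inequality,
\[
\tau_{k+1}\ge\frac34\,\frac{\int t\psi\,d\nu_k}{\int\psi\,d\nu_k}\ge\frac34\tau_k.
\]
Hence $r_{k+1}\le r_k/l$ when $l\le\sqrt3/2$, which gives (ii).

For (iii), $\lambda_k\le r_k$ implies
\[
\|x_{k+1}\|^2=\|x_k\|^2-\lambda_k^2e_k(1-\lambda_k^2\tau_k)\le\|x_k\|^2-(1-\mu^2)\lambda_k^2e_k.
\]
Sum this over $k<N(K)$, where $e_k>(LD/K)^2$. Finally, either $\lambda_k^{(2)}=\gamma$ or $\lambda^{(2)}_k>lr_k\ge l\mu/L$.
\end{proof}

The exponent is defined through the series
\[
\Phi_s(t)=\sum_{i\in\mathbb Z}(Q^it)^{-s}\varphi(Q^it),\qquad 0<s<1,\quad t>0.
\]
By \eqref{f} it converges locally uniformly. Also $\Phi_s(Qt)=\Phi_s(t)$, so $\Phi_s$ attains its maximum.

\begin{lemma}\label{exponent}
There is exactly one $\sigma\in(0,1)$ with $\max_t\Phi_\sigma(t)=0$. The number
\[
p=p(l):=2\sigma
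\]
lies in $(3/2,2)$. It tends to $3/2$ as $l\to1$ and to $2$ as $l\to0$.
\end{lemma}

\begin{proof}
Since $\varphi(u)$ has the sign of $\log u$, the term $u^{-s}\varphi(u)$ is strictly decreasing in $s$ for $u\neq1$. So $\Psi(s)=\max_t\Phi_s(t)$ is continuous and strictly decreasing. As $s\to1$, the sum of the terms with $u\ge1$ stays bounded, while each term with $u\le1/2$ is at most $-u^{1-s}/2$. Hence $\Psi(s)\to-\infty$.

For $0<\operatorname{Re}z<1$ we have the classical formula $\int_0^\infty u^{-z-1}\log(1+u)\,du=\pi/(z\sin\pi z)$. Since $f(u)=(1+u^3)/(1+u)$, it gives
\begin{equation}\label{mellin}
F(z):=\int_0^\infty u^{-z-1}\varphi(u)\,du=\frac{2\pi\cos(2\pi z/3)}{z\sin\pi z}.
\end{equation}
The periodic function $x\mapsto\Phi_s(e^x)$ has Fourier coefficients $F(s+2\pi\mathrm in/\log Q)/\log Q$. At $s=3/4$, the coefficient with $n=0$ vanishes and the others do not. So this function has mean zero and is not constant, whence $\Psi(3/4)>0$. Thus $\sigma$ exists, is unique, and lies in $(3/4,1)$.

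Now fix $s\in(3/4,1)$. As $Q\to1$, the Riemann sums $(\log Q)\Phi_s(t)$ converge to $F(s)<0$ uniformly in $t$, so eventually $\sigma<s$. As $Q\to\infty$, we have $\Phi_s(2)\to2^{-s}\log3>0$, so eventually $\sigma>s$.
\end{proof}

For orientation, $p(1/2)\approx1.502$ and $p(1/10)\approx1.63$. No proof uses these values.

\begin{lemma}\label{partial}
Let $c_0=\min\{1-l,\ Q^{-\sigma}\varphi(1/l)\}>0$. For all $j\in\mathbb Z$ and $t>0$,
\[
P_j(t):=\sum_{i\le j}Q^{-\sigma i}\varphi(Q^it)\le-c_0Q^{-\sigma j}\min\{1,Q^jt\}.
\]
\end{lemma}

\begin{proof}
If $Q^jt\le l$, all terms are negative and the last is at most $-(1-l)Q^{-\sigma j}Q^jt$. If $Q^jt>l$, then $Q^{j+1}t>1/l$, so the terms with $i>j$ are positive. The sum over all $i$ is $t^\sigma\Phi_\sigma(t)\le0$. Hence $P_j(t)\le-Q^{-\sigma(j+1)}\varphi(1/l)$.
\end{proof}

\section{The proposed algorithm}

We use the following assumptions on a bilinear problem.

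\begin{assumption}\label{A1}
$\alpha=\beta=0$, $x_{-1}=x_0=x_1$, $\gamma L\ge1$ and $K\ge3$.
\end{assumption}

\begin{assumption}[Nonresonance]\label{A2}
There are $\omega\in(0,1)$ and a grid point $\lambda_+$ such that
\begin{enumerate}
\item[(a)] $(l\lambda_+L)^2\le1-\omega$ and $(\lambda_+L)^2\ge1+\omega$;
\item[(b)] $\eta:=\nu_1\big([(1+\omega)\lambda_+^{-2},L^2]\big)^{1/2}>0$.
\end{enumerate}
\end{assumption}

Condition (a) holds for some $\omega$ whenever $1/L$ is not a grid point. In finite dimension, (b) then holds for almost every $x_1$.

The algorithm uses the following constants, which depend only on $l$ and $\mu$. Let $d$ be the least integer with $l^{d-1}\le\mu$, and put $\Lambda=l^{-d}$ and $\delta=\mu^2/(4Q)$. Let $J$ and $R$ be the least positive integers with
\begin{equation}\label{JR}
\frac{\delta\mu^2Q^J}{\Lambda^2}>\frac{2\mu}{1-\mu},\qquad (1-\mu)R\ge2\sum_{i<J}Q^{(1-\sigma)i}.
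\end{equation}
Define $B_0$ by
\begin{equation}\label{B}
\frac{c_0\delta(Q^\sigma-1)}{Q}\,B_0=\frac{16}{\log Q}+6+\log\frac{\Lambda^2}{\delta}.
\end{equation}

Given $K$, put $B=B_0\log^2K$ and $\kappa_j(n)=\lfloor(nQ^{-\sigma j}-B)_+\rfloor$. For an integer $I$, let $\mathcal L_I$ be the infinite list formed by rounds $n=1,2,\dots$. Round $n$ consists of $R$ zeros, followed in increasing order by the integers $j\in[J,I]$ with $\kappa_j(n)>\kappa_j(n-1)$. So each $j\in[J,I]$ occurs $\kappa_j(n)$ times in the first $n$ rounds.

The entries of the list stand for target steps. The algorithm follows the rule of \cite{PLA} until the Armijo search offers exactly the current target.

\begin{algo}\label{alg}
\leavevmode

\noindent\textbf{Initialization:} Given $\gamma,l,\mu,K$ and $x_1$, set $\lambda_0=\gamma$, $s=\infty$ and $k=1$.

\noindent\textbf{Step 1:} Set $w_k=x_k$ and compute $\lambda_k^{(2)}$. Apply the first case that fits.
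\begin{enumerate}
\item[(a)] \emph{Restart.} If $\lambda_k^{(2)}<s$, set $\lambda_k=s=\lambda_k^{(2)}$ and $b=\Lambda s$. Let $I$ be the largest integer with $l^{-I}\le\min\{l\gamma/b,\ K/\log K\}$. Place a pointer on the first entry of $\mathcal L_I$.
\item[(b)] \emph{Hit.} If the pointer is on an entry $j$ and $\lambda_k^{(2)}=b\,l^{-j}$, set $\lambda_k=\lambda_k^{(2)}$ and advance the pointer.
\item[(c)] Otherwise set $\lambda_k=\lambda_k^{\min}$.
\end{enumerate}

\noindent\textbf{Step 2:} Compute $y_k$ and $x_{k+1}$ from \eqref{it}, increase $k$ by one, and return to Step 1.
\end{algo}

This is a switching rule. It uses none of $L$, $D$, $\omega$, $\eta$. Its purpose is to show that the lower bound is sharp, and we have not tried to make the constants small.

\section{Complexity analysis}

\subsection{The upper bound}

In this subsection $l\le\sqrt3/2$, Assumptions \ref{A1} and \ref{A2} hold, and the steps come from Algorithm \ref{alg}. We fix an integer $N<N(K)$ and consider only iterations $k\le N$.

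Call a step \emph{short} if $\lambda_kL<1$. By Assumption \ref{A2}, a short step has $(\lambda_kL)^2\le1-\omega$, and any other step is at least $\lambda_+$. An \emph{epoch} runs from one restart up to, but not including, the next. All steps of an epoch are at least its value of $s$. Since $sL>l\mu\ge l^d$ and $s$ decreases along the grid, at most $d$ epochs contain short steps.

In the next two lemmas we fix such an epoch and suppose that $I\ge J$. We rescale the operator, the steps and the iterates so that $b=D=1$. Then
\begin{equation}\label{scale}
s=\Lambda^{-1},\quad 1<L<\Lambda,\quad K^{-2}<e_k\le\Lambda^2,\quad Q^I\le K^2,\quad Q^{I+1}\le\gamma^2.
\end{equation}
A hit at an entry $j$ has $\lambda_k^2=Q^j$. We call it \emph{long} if $j\ge J$.

The first lemma shows that a long hit amplifies the top of the spectrum so much that the next Armijo step is small again. This is how the algorithm regains small steps, which it cannot request.

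\begin{lemma}\label{control}
At each iteration $k$ of the epoch the following hold.
\begin{enumerate}
\item[(i)] $\lambda_k\le1$ unless $k$ is a long hit.
\item[(ii)] If the pointer is on an entry $j\ge J$, then $\nu_k\big((\delta Q^{-j},\mu]\big)\le\delta Q^{-2j}e_k$.
\item[(iii)] If $k$ is a long hit, then $\lambda_{k+1}^{(2)}<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $k$, starting at the restart $k_0$.

(i) The restart has $\lambda_k<1$, and a hit at $0$ has $\lambda_k=1$. In case (c), $\lambda_k=\min\{\lambda_{k-1},\lambda_k^{(2)}\}\le1$ by (i) or (iii) at $k-1$.

(ii) Let the pointer be in round $n$, and let $0<t\le\mu$. We have $d\nu_k=\exp(U)\,d\nu_{k_0}$, where $U(t)=\sum_{k_0\le m<k}\varphi(\lambda_m^2t)$. By (i), the iterations that are not hits contribute nonpositive terms. There have been $nR$ hits at $0$. For $i\in[J,I]$, the number of hits at $i$ is $\kappa_i(n-1)$ or $\kappa_i(n)$, so it is within $2$ of
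\[
(nQ^{-\sigma i}-B)_+=Q^{-\sigma i}\int_0^n\mathbf 1\{u>BQ^{\sigma i}\}\,du.
\]
There are at most $2\log K/\log Q$ such $i$, and $|\varphi(Q^it)|\le4\log K$ for each. Let $g(u)$ be the largest $i\in[J,I]$ with $BQ^{\sigma i}<u$, or $J-1$ if there is none. Then
\[
U(t)\le\int_0^n\Big(R\varphi(t)+\sum_{i=J}^{g(u)}Q^{-\sigma i}\varphi(Q^it)\Big)du+\frac{16\log^2K}{\log Q}.
\]
By \eqref{f} and \eqref{JR},
\[
R\varphi(t)\le-(1-\mu)Rt\le\sum_{i<J}Q^{-\sigma i}\varphi(Q^it).
\]
So the integrand is at most $P_{g(u)}(t)$, which is negative by Lemma \ref{partial}.

Since $j$ occurs in round $n$, we have $n>BQ^{\sigma j}$. Also $g(u)=j-1$ on $(BQ^{\sigma(j-1)},BQ^{\sigma j}]$. Keep only this interval in the integral. For $\delta Q^{-j}<t\le\mu$, Lemma \ref{partial} and \eqref{B} give
\[
U(t)\le-\frac{c_0\delta(Q^\sigma-1)}QB+\frac{16\log^2K}{\log Q}\le\log\frac{\delta}{\Lambda^2K^6}.
\]
By \eqref{scale}, the mass in question is at most $\delta K^{-6}\le\delta Q^{-2j}e_k$.

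(iii) Let $j$ be the entry that is hit. Since $Q^{j+1}\le\gamma^2$, the next larger grid point was rejected. Hence $\tau_k>\mu^2Q^{-j-1}=4\delta Q^{-j}$. On the other hand, (ii) gives
\begin{equation}\label{moment}
\int_{[0,\mu]}t\,d\nu_k\le2\delta Q^{-j}e_k.
\end{equation}
Therefore $\nu_k((\mu,L^2])\ge2\delta\Lambda^{-2}Q^{-j}e_k$. The step multiplies this mass by at least $\frac34\mu^2Q^{2j}$. By \eqref{JR}, and by (ii) with \eqref{f},
\[
\nu_{k+1}((\mu,L^2])>\frac{2\mu}{1-\mu}e_k,\qquad \nu_{k+1}([0,\mu])\le(1+\delta)e_k\le2e_k.
\]
So more than a fraction $\mu$ of $\nu_{k+1}$ lies above $\mu$. Thus $\tau_{k+1}>\mu^2$, that is, $r_{k+1}<1$.
\end{proof}

\begin{lemma}\label{count}
The number of short steps in the epoch is $\lesssim K^2Q^{(\sigma-1)I}$.
\end{lemma}

\begin{proof}
A \emph{wait} consists of the iterations during which the pointer rests on one entry, including the final hit if there is one. The restart belongs to the first wait. Before the hit, the steps of a wait are nonincreasing, and a hit is never short. So the short steps of a wait, if any, form an interval $k',\dots,k''$.

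\emph{The length of one interval.} Let $j$ be the entry. Either $k'$ is the restart or $\lambda_{k'-1}$ is not short. In both cases $\lambda^{(2)}_{k'}=\lambda_{k'}<1\le l^{-j}$. By Lemma \ref{basic}(ii), the Armijo step cannot jump upwards over $l^{-j}$, and reaching $l^{-j}$ would be a hit. Hence $\lambda_{k''}^{(2)}<l^{-j}\le\gamma$, and so $\tau_{k''}>\mu^2Q^{-j}$.

We also have $\int_{[0,\delta]}t\,d\nu_{k''}\le2\delta Q^{-j}e_{k''}$. This is trivial for $j=0$, and for $j\ge J$ it follows from Lemma \ref{control}(ii) as in \eqref{moment}. Consequently
\[
\nu_{k''}((\delta,L^2])\ge\delta\Lambda^{-2}Q^{-j}e_{k''}.
\]
For a short step and $t\in(\delta,L^2]$,
\[
f(\lambda_k^2t)=1-\lambda_k^2t(1-\lambda_k^2t)\le1-\omega\delta\Lambda^{-2}.
\]
So the same mass is at most $(1-\omega\delta\Lambda^{-2})^{k''-k'}e_{k'}$. Short steps do not increase $e_k$, and we obtain
\begin{equation}\label{wait}
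k''-k'+1\lesssim1+j+\log(e_{k'}/e_{k''}).
\end{equation}

\emph{Growth between the intervals.} A hit at $j$ multiplies $e_k$ by at most $\Lambda^4Q^{2j}$. By Lemma \ref{control}(i), the other steps of a wait that are not short form at most $d$ runs, each with a constant step $\lambda\le1$. Along such a run, $\nu_k([0,\lambda^{-2}])$ does not increase. At each iteration of the run, $\lambda^2\tau_k\le\mu^2$, so Markov's inequality gives $\nu_k([0,\lambda^{-2}])\ge(1-\mu^2)e_k$. Hence the whole run, including its last step, multiplies $e_k$ by at most $\Lambda^4/(1-\mu^2)$.

Thus, outside its interval of short steps, a wait at $j$ increases $\log e_k$ by $\lesssim1+j$. Now sum \eqref{wait} over the waits and telescope, using $K^{-2}<e_k\le\Lambda^2$. If $n$ is the last round entered, the number of short steps is
\[
\lesssim\log K+\sum_{\text{waits}}(1+j)\le\log K+nR+n\sum_{j\ge J}(1+j)Q^{-\sigma j}\lesssim\log K+n.
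\]

\emph{The number of rounds.} Lemma \ref{basic}(iii) gives $\kappa_I(n-1)Q^I\le K^2/(1-\mu^2)$. Therefore $n\lesssim Q^{\sigma I}(1+B+K^2Q^{-I})$. By the choice of $I$, we have $1\le\log^2K\le K^2Q^{-I}$, and the lemma follows.
\end{proof}

\begin{theorem}\label{upper}
Let $l\le\sqrt3/2$. On every bilinear problem satisfying Assumptions \ref{A1} and \ref{A2}, Algorithm \ref{alg} has
\[
N(K)\lesssim K^2\min\Big\{\gamma L,\frac K{\log K}\Big\}^{p-2}+\log\frac{LD}\eta.
\]
\end{theorem}

\begin{proof}
Put $G_*=\min\{\gamma L,K/\log K\}$. In an epoch with short steps, $bL<\Lambda$, so $Q^I\gtrsim G_*^2$. If $I<J$ in one of these epochs, then $G_*\lesssim1$ and Lemma \ref{basic}(iii) proves the claim. Otherwise Lemma \ref{count} applies to each of them. Since $p=2\sigma$, the total number $N_s$ of short steps satisfies $N_s\lesssim K^2G_*^{p-2}$.

Consider the mass of $\nu_k$ on $[(1+\omega)\lambda_+^{-2},L^2]$. It starts at $\eta^2$ and never exceeds $L^2D^2$. A short step multiplies it by at least $3/4$, and any other step by at least $1+\omega$. Hence
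\[
(N-N_s)\log(1+\omega)\le N_s\log\tfrac43+2\log(LD/\eta).
\]
This bounds every $N<N(K)$ as required.
\end{proof}

\subsection{Lower bounds}

In the next theorem the problem is chosen before the steps. So the bound also covers rules that know the operator and the solution.

\begin{theorem}\label{lower}
Let $l\in(0,1)$, $\alpha=\beta=0$, $\gamma L\ge1$ and $K\ge3$. There is a bilinear problem of norm $L$ and dimension $\lesssim\log K$, with equal initial points, on which every sequence of grid steps $\lambda_k\le\gamma$ has
\[
N(K)\gtrsim K^2\min\{\gamma L,K\}^{p-2}.
\]
In particular this holds for every switching rule. The problem satisfies $\nu_1(\{L^2\})^{1/2}\gtrsim LD/K$.
\end{theorem}

\begin{proof}
Rescale so that $L=1$. Choose $t^*$ with $\Phi_\sigma(t^*)=0$. Let $\mathfrak m$ be the measure with mass $t^{-\sigma}$ at each point $t=t^*\gamma^{-2}Q^i$, $i\in\mathbb Z$. If $h$ is the square of a grid point, then
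\begin{equation}\label{balance}
\int_{(0,\infty)}\varphi(ht)\,d\mathfrak m(t)=h^\sigma\Phi_\sigma(t^*)=0.
\end{equation}

Put $\theta=4/K^2$ and $T=\max\{\gamma^{-2},\theta\}\le1$. Let $\mathfrak n$ be the restriction of $\mathfrak m$ to $(T,1]$, together with additional masses
\[
M_0=\frac1{4\theta}\int_{(0,T/2]}t\,d\mathfrak m\ \text{ at }\theta,\qquad M_1=\mathfrak m((1,\infty))\ \text{ at }1.
\]
Summing geometric series gives $M_0\asymp K^2T^{1-\sigma}$, $M_1\asymp1$ and $\mathfrak m((T,\infty))\lesssim T^{-\sigma}\lesssim M_0$. So the total mass of $\mathfrak n$ is
\[
W\asymp K^2T^{1-\sigma}\asymp K^2\min\{\gamma,K\}^{p-2}.
\]

We claim that there is $c_1=c_1(l)>0$ such that, for every squared grid point $h\le\gamma^2$,
\begin{equation}\label{dual}
\int\varphi(ht)\,d\mathfrak n(t)\ge-c_1.
\end{equation}
If $hT>1$, then $T=\theta$ and the integrand is positive on the support of $\mathfrak n$. Suppose $hT\le1$. By \eqref{f}, $\varphi(ht)\le-ht/2$ for $t\le T/2$, and $\varphi(ht)\le0$ for $t\le T$. Hence
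\[
M_0\varphi(h\theta)\ge-\frac h2\int_{(0,T/2]}t\,d\mathfrak m\ge\int_{(0,T]}\varphi(ht)\,d\mathfrak m.
\]
For $t>1$, \eqref{f} gives $f(ht)\le\frac43t^2f(h)$. Hence
\[
M_1\varphi(h)\ge\int_{(1,\infty)}\varphi(ht)\,d\mathfrak m-\int_{(1,\infty)}\log\big(\tfrac43t^2\big)\,d\mathfrak m.
\]
The last integral is bounded in terms of $l$. Adding these inequalities and using \eqref{balance} proves \eqref{dual}.

Take one complex coordinate for each atom $t$ of $\mathfrak n$. On this coordinate let $A$ be multiplication by $\mathrm i\sqrt t$, and let $x_1$ have the entry $(\mathfrak n(\{t\})/W)^{1/2}$. Then $L=D=1$ and $\nu_1(\{1\})\ge M_1/W\gtrsim K^{-2}$. All atoms are at least $\theta$, so Jensen's inequality and \eqref{dual} give
\[
e_{k+1}=\frac1W\int t\exp\Big(\sum_{m=1}^k\varphi(\lambda_m^2t)\Big)d\mathfrak n(t)\ge\frac4{K^2}\exp\Big(-\frac{c_1k}W\Big).
\]
This exceeds $K^{-2}$ for all $0\le k\le W/c_1$.
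\end{proof}

Theorems \ref{upper} and \ref{lower} together give the main result.

\begin{corollary}\label{sharp}
Let $l\le\sqrt3/2$ and $\alpha=\beta=0$. Let $\gamma L\ge1$ satisfy Assumption \ref{A2}(a), and let $K$ be large enough in terms of $l$. Consider the bilinear problems of norm $L$ with equal initial points and $\eta\ge LD/K^2$. Let $N^*$ be the least worst-case value of $N(K)$ that a switching rule can achieve on them. Then
\begin{align*}
&N^*\asymp K^2(\gamma L)^{p-2}&&\text{if }\gamma L\le K/\log K,\\
&K^p\lesssim N^*\lesssim K^p(\log K)^{2-p}&&\text{if }\gamma L\ge K.
\end{align*}
\end{corollary}

\begin{remark}\label{offgrid}
A rule that takes $\lambda_k^{(1)}$ when it exceeds $\lambda_k^{(2)}$ leaves the grid, so Theorem \ref{lower} does not cover it. By \eqref{mellin}, however, the measure $d\mathfrak m=t^{-7/4}dt$ makes the integral in \eqref{balance} vanish for every $h>0$. The same proof, carried out in $L^2(\mathfrak n)$, then covers all steps in $(0,\gamma]$, with $p$ replaced by the exponent $3/2$ of \cite{Wu}. So leaving the grid can lower the exponent by at most $p(l)-3/2$.
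\end{remark}

We next show that the obvious ways of choosing gain nothing on the class of Corollary \ref{sharp}.

\begin{theorem}\label{pure}
Let $|\alpha|+|\beta|<1$ and $\gamma L\ge1$, and let $K$ be large enough in terms of $l,\mu,\alpha,\beta$. There is a bilinear problem of norm $L$ in $\mathbb R^4$, with equal initial points and $\nu_1(\{L^2\})^{1/2}\ge LD/K$, on which $N(K)\gtrsim K^2$ for each of the following rules:
\begin{enumerate}
\item[(i)] always $\lambda_k^{\min}$, or always $\lambda_k^{(1)}$;
\item[(ii)] if $\alpha=\beta=0$: always $\lambda_k^{(2)}$, or always $\max\{\lambda_k^{(1)},\lambda_k^{(2)}\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Rescale so that $L=1$, and put $a=8/K$. Take $A=\operatorname{diag}(\mathrm ia,\mathrm i)$ on $\mathbb C^2$, with all initial points equal to $(1,a)$. Then $D\le\sqrt2$, $\nu_1(\{1\})=a^2$ and $\tau_1\ge1/2$.

We first show that $\lambda_k\lesssim1$. In case (i), $\lambda_k\le\lambda_1\le r_1\le\sqrt2$. In case (ii), let $o_k=\nu_k(\{1\})/\nu_k(\{a^2\})$, so that $o_1=1$. If $\lambda_k\ge1$, then $f(\lambda_k^2)\ge f(\lambda_k^2a^2)$, and so $o_{k+1}\ge o_k$. If $\lambda_k<1$, then $r_k<1/l$, so $o_k+a^2\ge\tau_k>l^2\mu^2$; moreover $o_{k+1}\ge\frac34o_k$. For large $K$ it follows that $o_k\ge\frac38l^2\mu^2$ for all $k$. Hence $\tau_k\gtrsim1$ and $\lambda_k\le r_k\lesssim1$.

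Let $\xi_k$ and $v_k$ be the first coordinates of $x_k$ and $w_k$. Put $\Delta_k=\xi_k-\xi_{k-1}$ and $z_k=(\xi_k-\alpha\xi_{k-1}-\beta\xi_{k-2})/(1-\alpha-\beta)$. Then
\[
\Delta_{k+1}-\alpha\Delta_k-\beta\Delta_{k-1}=(1-\alpha-\beta)(z_{k+1}-z_k)=-(\mathrm i\lambda_ka+\lambda_k^2a^2)v_k.
\]
Suppose $|v_m|\le2$ for all $m\le k$. Since $|\alpha|+|\beta|<1$, we get $|\Delta_m|\lesssim a$, and hence $|z_m-v_m|\lesssim a$, for all $m\le k+1$. Therefore
\[
z_{k+1}=\Big(1-\frac{\mathrm i\lambda_ka}{1-\alpha-\beta}\Big)z_k+O(a^2),\qquad \big||z_{k+1}|-|z_k|\big|\lesssim a^2.
\]
Since $z_1=1$, induction gives $1/2\le|v_k|\le2$ for $k\le c/a^2$, with $c\gtrsim1$. For these $k$, $\|Aw_k\|\ge a/2>D/K$.
\end{proof}

The last example leaves nothing to choose. It is an analogue of the two-eigenvector zigzag of steepest descent \cite{Aka}.

\begin{theorem}\label{trap}
Let $|\alpha|+|\beta|<1$, let $\lambda\le\gamma$ be any grid point, and let $K$ be large enough in terms of $\mu,\alpha,\beta$. There is a bilinear problem of dimension at most four, with $\lambda L\asymp1$, on which $\lambda_k^{(1)}=\lambda_k^{(2)}=\lambda$ for all $k$ and $N(K)\gtrsim K^2$.
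\end{theorem}

\begin{proof}
It suffices to find a slow run with constant step $\lambda$ and with $r_k=\lambda$ for all $k$. On a complex coordinate where $\lambda A=\mathrm iu$, the iteration has the characteristic polynomial
\[
\chi_u(\zeta)=\zeta^3-q(\mathrm iu)\big((1+\alpha)\zeta^2-(\alpha-\beta)\zeta-\beta\big).
\]
Each nonzero root $\zeta$ gives a run with $x_k=q(\mathrm iu)\zeta^{k-2}$ and $w_k=\zeta^{k-1}$. Let $\rho(u)$ be the largest modulus of a root. It is continuous. It tends to infinity with $u$, because the roots sum to $(1+\alpha)q(\mathrm iu)$.

If $\rho(\mu)\ge1$, use one coordinate with $u=\mu$ and a root of modulus $\rho(\mu)$. Then $r_k=\lambda$, $D\le1$ and $\|Aw_k\|\ge L$ for all $k$, so $N(K)=\infty$.

Otherwise fix $v_1>v_0>\mu$ with $\rho(v_0)<1$ and $\rho(v_1)>2$. The polynomial $\chi_0(\zeta)=(\zeta-1)(\zeta^2-\alpha\zeta-\beta)$ has a simple root at $1$. It continues to an analytic root $\zeta(u)$ with $\zeta(-u)=\overline{\zeta(u)}$ for real $u$. So $|\zeta(u)|=1+O(u^2)$.

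For small $u\in(0,\mu)$, put $\zeta_1=\zeta(u)$. By the intermediate value theorem, there are $v\in[v_0,v_1]$ and a root $\zeta_2$ of $\chi_v$ with $|\zeta_2|=|\zeta_1|$. Take $\lambda A=\operatorname{diag}(\mathrm iu,\mathrm iv)$ and the run with
\[
w_k=(\zeta_1^{k-1},\ a\,\zeta_2^{k-1}),\qquad a^2=\frac{u^2(\mu^2-u^2)}{v^2(v^2-\mu^2)}.
\]
Then for every $k$,
\[
r_k^2=\lambda^2\,\frac{\mu^2(u^2+a^2v^2)}{u^4+a^2v^4}=\lambda^2.
\]
Moreover $L=v/\lambda$ and $D\lesssim1$. For $k\le u^{-2}$ we have $\|Aw_k\|\ge|\zeta_1|^{k-1}u/\lambda\gtrsim uLD$. Taking $u$ to be a large enough constant multiple of $1/K$ completes the proof.
\end{proof}

When $\alpha=\beta=0$, this example has $(\lambda L)^2=1-u^2$, so its margin $\omega$ is of order $K^{-2}$. Since $\gamma L$ can be arbitrarily large, the constant in Theorem \ref{upper} must depend on $\omega$.

\section{Conclusions}

Over all bilinear problems, no choice between the two steps of \cite{PLA} improves on order $K^2$, for any admissible inertia. On the nonresonant class of Corollary \ref{sharp}, always taking the smaller step is polynomially suboptimal. There, with no inertia, $l\le\sqrt3/2$ and $\gamma L\ge K$, the best switching rule has exponent exactly $p(l)\in(3/2,2)$. We have not determined the best nonresonant exponent with nonzero inertia, for $l>\sqrt3/2$, or for the rules of Remark \ref{offgrid}. We claim no acceleration for nonlinear operators.

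\end{document}
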